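# Multi-Step Point Forecasts Generically Determine Their Own Uncertainty: Sharp Thresholds for Feature Fitted Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for a deep forecaster can be obtained by freezing the network and fitting error quantiles on its features. Existing guarantees assume that the features are informative about those quantiles, although the network was trained only on squared error. We determine when this assumption follows from the accuracy of the point forecasts. Suppose the series has a $d$-dimensional state, and the model forecasts $k$ numbers (channels times horizon) with excess mean squared error $\mathcal E$. If $k\ge d+2$, then for an open dense set of laws, an online conformal method that reads only the forecasts and their errors has mean absolute conditional coverage error $O(\mathcal E^{1/2}+T^{-1/(d+2)})$ over $T$ steps. The exponent $1/2$ is optimal for quantile models fitted on the features. It drops to $1/3$ at $k=d+1$, and for $k\le d$ even a perfect forecaster can have features that rule out conditional coverage. The main step is a stochastic counterpart of Takens' theorem for multi-step conditional means. A qualitative version needs no finite-dimensional state.

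## 1 Introduction

Forecasts of traffic, electricity load and weather are often produced by large networks that predict many channels over many steps and are trained with squared loss. Decisions need intervals around these forecasts, and retraining the network can be too costly. An interval should offer (1) **validity**, meaning near-nominal coverage given everything known when it is issued, and (2) **efficiency**, meaning a width close to the smallest one with that coverage.

Online conformal methods [2, 3, 4] control the long-run frequency of coverage, but not the coverage at individual times. Huang and Qiu [1] proposed FFDCI, which fits the error quantile on the frozen network's features and corrects it online. They bound its mean absolute coverage error (MACE) at prediction step $j$ by $O(\sqrt{\sigma+j/T})$, where $\sigma$ is the root mean square error of the fitted quantile.

Whether $\sigma$ can be made small is left open, and there is reason to doubt it. Squared loss rewards only conditional means. A network with the best possible loss may keep those means and discard everything else.

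Our goal is to *decide when accurate point forecasts force a model's features to be good enough for conditional coverage, and at what rate*. The contributions are as follows.

**Algorithmic Contributions.** We give a quantile model for the FFDCI scheme that uses only the point forecasts and their errors. It does not need to know the state, its dimension, its dynamics or the accuracy of the forecaster.

**Theoretical Contributions.** We prove that the map from the state to its multi-step conditional means generically has any given open dense property of smooth maps (Theorem 3.3). We then find the exact exponents with which forecast accuracy controls MACE and $\sigma$ (Theorem 3.5). Our method attains the exponent for MACE online (Theorem 3.6), and a qualitative version holds for dependence on the whole past (Theorem 3.7). To our knowledge, these are the first bounds on conditional coverage error in terms of excess squared loss for general heteroskedastic series.

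## 2 Method

### 2.1 Key idea

The forecast is a function of the features. Whatever can be read from the forecast can therefore be read from the features, for every architecture.

A multi-step forecast contains more than it appears to. Suppose a scalar series satisfies $\mathbb E[y_{t+1}\mid\mathcal F_t]=(1+y_t^2)/3$, with a volatility driven in some unrelated way. If $\Phi_1,\Phi_2$ are the optimal one-step and two-step forecasts at time $t$, then
$$\operatorname{Var}(y_{t+1}\mid\mathcal F_t)=3\Phi_2-1-\Phi_1^2 .$$
In general, each further horizon supplies another moment of the next observation. We show that these moments can generically be varied independently, so that enough of them identify the state.

### 2.2 Problem definition

Observations $y_t$ lie in $\mathcal Y=[0,1]^m$, and $\mathcal F_t$ is the information at time $t$. The first $p\ge1$ coordinates, written $f(y_t)$, are forecast for $H$ steps. The others are covariates. Put $k=pH$.

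A *model* is any adapted sequence of feature vectors $z_t$, together with a forecast $\hat y_t\in[0,1]^k$ that is a fixed Borel function of $z_t$. The entry $\hat y_{t,i,j}$ predicts $y_{t+j,i}$. The model's mean squared error exceeds the best possible one by
$$\mathcal E=\frac1T\sum_{t=1}^T\mathbb E\,\big|\hat y_t-\mathbb E[(f(y_{t+1}),\dots,f(y_{t+H}))\mid\mathcal F_t]\big|^2 .$$

Fix a channel $i$, a step $j$ and a level $\tau=1-\alpha\in(0,1)$. At time $t$ we issue the interval $[\hat y_{t,i,j}-q_t,\ \hat y_{t,i,j}+q_t]$, which is empty if $q_t<0$. The error $s_t=|y_{t+j,i}-\hat y_{t,i,j}|$ is revealed at time $t+j$. Let $F_t(q)=P(s_t\le q\mid\mathcal F_t)$, with $\tau$-quantile $q_t^*$. We use the metric of [1], with probabilities conditional on the entire past:
$$\mathrm{MACE}=\frac1T\sum_{t=1}^T|F_t(q_t)-\tau| .$$

### 2.3 Fit quantile model from forecasts

Form a binary tree of cells with root $[0,1]^k$ by repeatedly bisecting a longest side. For a cell $R$, let $\rho(R)$ be its longest side length and let $n_R=\rho(R)^{-2}$. A cell is *full* once it stores $n_R+j$ time indices.

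Time $t$ is stored in the largest cell $R_t$ that contains $\hat y_t$ and is not full. If $R_t$ is the root, set $\hat q_t=1$. Otherwise let $P$ be its parent. Then $\hat q_t$ is the $\lceil\tau n_P\rceil$-th smallest error among the first $n_P$ times stored in $P$. These errors have been revealed, because $j$ later times are also stored in $P$.

### 2.4 Update the interval during deployment

We keep the lagged update of [1]. Set $a_t=0$ for $t\le j$, and
$$q_t=\hat q_t+a_t,\qquad a_t=a_{t-1}+\gamma\big(\mathbb I(s_{t-j}>q_{t-j})-\alpha\big)\quad(t>j),\tag{1}$$
where $0<\gamma\le1$.

> **Algorithm 1** (one copy for each $i,j$). For $t=1,\dots,T$:
> 1. Observe $y_t$. If $t>j$, compute $s_{t-j}$ and update $a_t$ by (1).
> 2. Obtain $\hat y_t$ from the frozen model and store $t$ in $R_t$.
> 3. Compute $\hat q_t$ and issue the interval with half-width $\hat q_t+a_t$.

### 2.5 Benefits of the approach

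**Against feature based methods.** The guarantee replaces an assumption on feature quality by the quantity that training already minimizes. It also applies to models whose internal features are inaccessible.

**Against localized conformal methods.** The user does not choose a low-dimensional covariate on which to condition. Coverage is conditional on the whole past, and the exponent of $T$ depends on $d$ but not on the length of the input window.

## 3 Theoretical Results

### 3.1 Bound of average coverage

**Theorem 3.1 (Coverage guarantee).** On every data sequence,
$$\Big|\frac1T\sum_{t=1}^T\mathbb I(s_t\le q_t)-\tau\Big|\le\frac1{\gamma T}+\frac jT .$$

This is the standard guarantee [1, 2, 4]. It remains available if all the assumptions below fail.

### 3.2 Structure of the optimal forecast

A function on a compact set is called $C^2$ if it is $C^2$ on a neighborhood. Its norm is the maximum of its derivatives of order at most two on the set.

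**Assumption 3.2.** There is an adapted state $x_t$ in a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior, $d\ge1$, such that
$$x_{t+1}=G(x_t,y_{t+1}),\qquad y_{t+1}\mid\mathcal F_t\sim\kappa(x_t,y)\,dy .$$
The update $G:\mathcal X\times\mathcal Y\to\mathcal X$ is $C^2$, and $G(x,\cdot)$ is nonconstant for every $x$. The law $\kappa$ belongs to the space $\mathcal K$ of strictly positive $C^2$ conditional densities on $\mathcal X\times\mathcal Y$, with the $C^2$ topology.

We fix an arbitrary such $G$. The optimal forecast is $\Phi^\kappa(x_t)$ for a *forecast map* $\Phi^\kappa=(\Phi_1,\dots,\Phi_H):\mathcal X\to\mathbb R^k$. For any $\Psi=(\Psi_1,\dots,\Psi_H)$ with blocks in $\mathbb R^p$, put
$$V_\Psi(x,y)=\big(f(y),\Psi_1(G(x,y)),\dots,\Psi_{H-1}(G(x,y))\big).$$
By the tower property and induction on the blocks, $\Phi^\kappa$ is the unique solution of
$$\Psi(x)=\int V_\Psi(x,y)\,\kappa(x,y)\,dy .\tag{2}$$

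Let $\mathcal K_H$ be the set of $\kappa$ such that, for every $x$, the constant $1$ and the $k$ coordinates of $V_{\Phi^\kappa}(x,\cdot)$ are linearly independent. Equivalently, the revision of the optimal forecasts caused by one new observation has a nonsingular covariance matrix.

**Theorem 3.3 (Forecast maps are generic).** Under Assumption 3.2, $\mathcal K_H$ is open and dense in $\mathcal K$ for every $H$. The map $\kappa\mapsto\Phi^\kappa\in C^2(\mathcal X,\mathbb R^k)$ is continuous on $\mathcal K$ and open on $\mathcal K_H$. Consequently, for every open dense $\mathcal G\subset C^2(\mathcal X,\mathbb R^k)$, the set $\{\kappa:\Phi^\kappa\in\mathcal G\}$ is open and dense.

All horizons come from a single one-step law, yet this places no local constraint on a generic forecast map. In particular, $\Phi^\kappa$ is generically an embedding when $k>2d$. Unlike Takens' theorem [8], this needs no invertibility of the dynamics and no condition on periodic points.

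### 3.3 Bound of feature quality

The next assumption says that the state actually fills $d$ dimensions.

**Assumption 3.4.** There are $n_0\ge1$, $B<\infty$ and an open ball $U\subset\mathcal X$ with the following property. After $n_0$ independent uniform inputs from any initial state, the state has a density that is at most $B$ everywhere and at least $1/B$ on $U$. The series starts at least $n_0$ steps before deployment.

For $r\in\{1,2\}$, define
$$\Gamma_r(\varepsilon)=\max_{i,j}\ \sup_{\text{models with }\mathcal E\le\varepsilon}\ \inf_Q\ \frac1T\sum_{t=1}^T\mathbb E\,|Q(z_t)-q_t^*|^r ,$$
where $Q$ ranges over Borel maps into $[0,1]$. This is the feature quality that accuracy $\varepsilon$ guarantees. By Lemma B.1, $\Gamma_1$ is, up to constant factors, the expected MACE of the best quantile model. $\Gamma_2$ is the best expected value of the term $\sigma^2$ of [1].

For $k>d$, define the following exponents.

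| Forecast size | $\theta_1$ (MACE) | $\theta_2$ ($\sigma^2$) |
|---|---|---|
| $k=d+1$ | $1/3$ | $1/3$ |
| $d+2\le k\le2d$ | $1/2$ | $(k-d)/(k-d+2)$ |
| $k\ge2d+1$ | $1/2$ | $1$ |

Constants $c,C>0$ may depend on $G,\kappa,H,\alpha$ and the dimensions. They never depend on the model, $T$, $\gamma$ or $\varepsilon$.

**Theorem 3.5 (Sharp thresholds).** Under Assumptions 3.2 and 3.4, there are an open dense set $\mathcal K^\circ\subset\mathcal K$ and a nonempty open set $\mathcal K'\subset\mathcal K^\circ$ such that the following hold for $r\in\{1,2\}$ and $0<\varepsilon\le1$.

1. If $k>d$ and $\kappa\in\mathcal K^\circ$, then $c\,\varepsilon^{r/2}\le\Gamma_r(\varepsilon)\le C\varepsilon^{\theta_r}$.
2. If $k>d$ and $\kappa\in\mathcal K'$, then $\Gamma_r(\varepsilon)\ge c\,\varepsilon^{\theta_r}$.
3. If $k=d$ and $\kappa\in\mathcal K'$, or if $k<d$ and $\kappa\in\mathcal K^\circ$, then $\Gamma_r(0)>0$.

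Every entry of the table is therefore optimal, for every admissible $G$. MACE reaches its best exponent at $k=d+2$, where the forecast map may still intersect itself. The term $\sigma$ needs $k=2d+1$. Even then, substituting it into the bound of [1] gives only $\varepsilon^{1/4}$, against the true order $\varepsilon^{1/2}$.

The upper bound is proved by recovering the state. Hence the forecast also determines the joint conditional law of any fixed number of future observations, with average total variation error $O(\varepsilon^{\theta_1})$. The lower bounds on MACE survive the online correction (1), up to a term $C\gamma$ (Appendix B.3, Step 2).

### 3.4 Bound of MACE

**Theorem 3.6 (Bound of MACE).** Suppose Assumptions 3.2 and 3.4 hold, $k>d$ and $\kappa\in\mathcal K^\circ$. For every model and all $i,j$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{MACE}+\frac1T\sum_{t=1}^T\mathbb E|q_t-q_t^*|\ \le\ C\big(\mathcal E+T^{-2/(d+2)}\big)^{\theta_1}+C\sqrt\gamma .$$
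If $k>2d$, this holds on an open dense subset of $\mathcal K$ without Assumption 3.4.

For $k\ge d+2$ and $\gamma=T^{-2/3}$, both the coverage error and the width error are $O(\mathcal E^{1/2}+T^{-1/(d+2)})$. The same intervals have long-run coverage within $T^{-1/3}+j/T$ of the target on every sequence. The last sentence of the theorem allows seasonal clocks and drifting parameters as state coordinates.

Finally, we drop the finite-dimensional state. Let $x_t=(y_t,y_{t-1},\dots)\in\mathcal Y^{\mathbb N}$, with the product topology. Let $\mathcal K_\infty$ be the space of strictly positive continuous conditional densities $\kappa(x,y)$, with the uniform norm.

**Theorem 3.7 (Dependence on the whole past).** For a dense $G_\delta$ set of $\kappa\in\mathcal K_\infty$, the optimal forecasts $(\Phi_1(x),\Phi_2(x),\dots)$ determine the whole past $x$. For each such $\kappa$, all $i,j$, every $\delta>0$ and every sufficiently large $H$, there is $C$ such that, for every model, Algorithm 1 satisfies
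$$\mathbb E\,\mathrm{MACE}\le\delta+C\big(\mathcal E^{1/2}+T^{-1/(k+2)}+\gamma^{1/2}\big).$$

All proofs are in Appendix B.

## 4 Examples

**Nonlinear autoregressions.** Let the state be the last $\ell$ observations. Both assumptions hold with $d=m\ell$ and $n_0=\ell$. For a univariate series, accuracy gives no guarantee when $H\le\ell$. It gives MACE of order $\mathcal E^{1/3}$ when $H=\ell+1$, and of order $\mathcal E^{1/2}$ when $H\ge\ell+2$.

**Linear recursions.** Let $G(x,y)=Ax+A'y$, where $A$ has spectral radius below one and $(A,A')$ is controllable. Take $\mathcal X$ to be a large ball of a norm in which $A$ contracts.

To check Assumption 3.4, note that the last $d$ inputs contribute a surjective linear image of a uniform law. Its density is bounded, and is bounded below on a ball of some radius $3\varrho$. Choose $n_0\ge d$ with $|A^{n_0}x|\le\varrho$ on $\mathcal X$. The earlier inputs contribute at most $\varrho$ with positive probability, so $U$ can be the concentric ball of radius $\varrho$.

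**Volatility, and why genericity is needed.** Let $G(x,y)=\beta x+(1-\beta)(2y-1)^2$ on $[0,1]^2$, with $0<\beta<1$. The same argument applies using the last two inputs. Here $d=1$, so $H=3$ generically gives the best rate.

If every $\kappa(x,\cdot)$ is symmetric about $1/2$, however, the optimal forecast is constant and reveals nothing about volatility. Near such a law, the constant forecast is almost optimal. The constants in our upper bounds therefore cannot be uniform in $\kappa$.

## 5 Conclusion

For a generic series, any accurate forecaster with at least $d+2$ outputs has features that support conditionally valid and efficient intervals. With $d+1$ outputs the guarantee is slower, and with fewer it can fail completely.

The constants are not explicit and can be large, and we do not claim that the dependence on $T$ is optimal. The lower bounds describe what accuracy alone guarantees for quantile models on the current features. A particular network may retain more information than its loss requires.

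## Appendix A: Related Work

### A.1 Conditional coverage for time series

Combining a predicted quantile with an online correction appears in [3] and, with network features, in [1]. Informative conditional coverage is impossible without assumptions [7].

Liang, Ren and Chen [5] obtain minimax rates under drift for independent data. Their coverage is conditional on past data and averaged over the new covariate. He and Yang [6] obtain sharp rates for multi-step calibration conditional on a supplied covariate in a mixing series. Neither asks whether a representation trained on squared loss retains the information that calibration needs.

### A.2 Embedding theorems

Takens [8] and Sauer, Yorke and Casdagli [9] reconstruct a deterministic state from more than $2d$ delayed observations. The stochastic version in [10] does so given the realized noise sequence.

For deterministic delay maps with $k>d$, Schroer et al. [11] conjectured that near self-intersections at resolution $\delta$ have mass of order $\delta^{k-d}$. Barański, Gutman and Śpiewak [12] proved the upper bound, using box dimension, with an arbitrarily small loss in the exponent. The role of $k-d$ here comes from that work. Lemma B.4 is a smooth version that also tracks the distance between the two states, which removes a logarithm at $k=d+2$.

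Expectations of $2d+1$ freely chosen test functions are used as coordinates in [13, 14]. Here the test functions are fixed by the forecasting task and depend on the law itself. Theorem 3.3 resolves this dependence.

### A.3 Predictions as representations

Forecasts serve as states in linear systems [15] and in predictive state representations [16]. Lee et al. [17] transfer a pretraining error to a downstream task under approximate conditional independence and a rank condition. We assume neither linearity nor finite rank.

Among our tools, the reweighting (4) is the linear calibration formula of survey sampling [18]. The tree follows the adaptive partitions of [19, 20], and calibration within cells goes back at least to [7].

## Appendix B: Proofs

We write $\Phi=\Phi^\kappa$ and $e_t=\hat y_t-\Phi(x_t)$. For a center $b\in[0,1]$, let
$$F(q;x,b)=P(|y_{t+j,i}-b|\le q\mid x_t=x).$$
Put $L=2\max\kappa$ and $c_0=\min(\min\kappa,\alpha,\tau)$.

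**Lemma B.1.** $F$ is $L$-Lipschitz in $q$ and in $b$. The equation $F(q;x,b)=\tau$ has a unique solution $q^*(x,b)\in(0,1)$, and
$$|F(q;x,b)-\tau|\ge c_0\min(|q-q^*(x,b)|,1)\qquad(q\in\mathbb R).\tag{3}$$
The function $q^*$ is Lipschitz in $(x,b)$ and jointly continuous in $(\kappa,x,b)$.

*Proof.* The conditional density of $y_{t+j,i}$ is a mixture of marginals of $\kappa$, so it lies between $\min\kappa$ and $\max\kappa$. Hence $F$ is $L$-Lipschitz in $b$. In $q$, it has slope between $\min\kappa$ and $L$ on $[0,\max(b,1-b)]$, and it equals $0$ or $1$ outside. This gives uniqueness and (3).

The joint density of any fixed number of future observations is a finite product of factors that are Lipschitz in $x$ and continuous in $\kappa$. So $F$ has these properties, and (3) transfers them to $q^*$. ∎

Note that $q_t^*=q^*(x_t,\hat y_{t,i,j})$.

### B.1 Proof of Theorem 3.1

Each step of $a_t$ has size at most $\gamma$. If $a_t>a_{t-1}$, then $s_{t-j}>q_{t-j}$. This forces $a_{t-j}<1$, so $a_t\le1+j\gamma$. If $a_t<a_{t-1}$, then $a_{t-j}\ge-1$, so $a_t\ge-1-j\gamma$. By induction, $|a_t|\le1+j\gamma$ for all $t$. Finally, $\sum_{t\le T}(\mathbb I(s_t>q_t)-\alpha)=a_{T+j}/\gamma$. ∎

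### B.2 Proof of Theorem 3.3

Equation (2) is nonlinear in the pair $(\kappa,\Psi)$. Once the target $\Psi$ is prescribed, however, it is a linear moment condition on $\kappa(x,\cdot)$, separately at each $x$.

Let $\bar V(x)$ and $\Sigma(x)$ be the mean and covariance of $V_\Psi(x,\cdot)$ under $\kappa(x,\cdot)$. Define
$$\mathcal T(\kappa,\Psi)=\kappa\cdot\big[1+(\Psi-\bar V)^\top\Sigma^{-1}(V_\Psi-\bar V)\big].\tag{4}$$

**Lemma B.2.** Let $\kappa_0\in\mathcal K_H$, and let $(\kappa,\Psi)\in\mathcal K\times C^2(\mathcal X,\mathbb R^k)$ be sufficiently close to $(\kappa_0,\Phi^{\kappa_0})$ in the *uniform* norm. Then $\mathcal T(\kappa,\Psi)$ belongs to $\mathcal K_H$ and has forecast map $\Psi$. On this neighborhood $\mathcal T$ is continuous in the $C^2$ norms, and $\mathcal T(\kappa_0,\Phi^{\kappa_0})=\kappa_0$.

*Proof.* At $(\kappa_0,\Phi^{\kappa_0})$ we have $\bar V=\Psi$, and $\Sigma$ is uniformly positive definite by compactness. The functions $V_\Psi,\bar V,\Sigma$ depend continuously on $(\kappa,\Psi)$ in both the uniform and the $C^2$ norm. On a uniform neighborhood, therefore, $\Sigma$ stays positive definite, the bracket in (4) stays positive, and $\mathcal T$ is $C^2$-continuous. Moreover,
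$$\int\mathcal T\,dy=1,\qquad\int V_\Psi\,\mathcal T\,dy=\bar V+\Sigma\Sigma^{-1}(\Psi-\bar V)=\Psi .$$
By uniqueness in (2), the forecast map of $\mathcal T$ is $\Psi$. Since $\Sigma$ is nonsingular, $\mathcal T\in\mathcal K_H$. ∎

**Lemma B.3.** Let $g_1,\dots,g_n\in C^2(\mathcal X\times\mathcal Y)$ be linearly independent as functions of $y$ at every $x$. For a dense set of $\psi\in C^2(\mathcal X)$, the same is true of $g_1,\dots,g_n,\psi\circ G$.

*Proof.* Independence at all points of a compact set is an open condition, since it says that a Gram determinant is positive. By compactness, it suffices to show that each $\bar x$ has a compact neighborhood $N$ in $\mathcal X$ on which the condition holds for a dense set of $\psi$.

The set $G(\bar x,\mathcal Y)$ is connected and is not a point, so it is infinite. Let $M=d+n+1$, and choose $y^1,\dots,y^M$ with distinct values $G(\bar x,y^a)$. Take $N$ so small that the compact sets $G(N,y^a)$ are disjoint. Choose smooth functions $\chi_a$ equal to $1$ on $G(N,y^a)$ and to $0$ on the other sets.

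Given $\psi$, put $\psi_w=\psi+\sum_aw_a\chi_a$ for $w\in\mathbb R^M$. If independence fails for $\psi_w$ at some $x\in N$, then for some $\lambda\in\mathbb R^n$,
$$w_a=\sum_{l=1}^n\lambda_lg_l(x,y^a)-\psi(G(x,y^a)),\qquad a=1,\dots,M .$$
Thus $w$ lies in a locally Lipschitz image of $N\times\mathbb R^n$. This image has measure zero because $d+n<M$. Arbitrarily small $w$ therefore work. ∎

*Proof of the theorem.* Continuity follows from (2), one block at a time. It implies that $\mathcal K_H$ is open. By Lemma B.2, $\Psi\mapsto\mathcal T(\kappa_0,\Psi)$ is a continuous local right inverse through each $\kappa_0\in\mathcal K_H$. So the map is open on $\mathcal K_H$.

If $\mathcal K_H$ is dense, the image of every nonempty open subset of $\mathcal K$ contains a nonempty open set, and hence meets $\mathcal G$. So density of $\mathcal K_H$ implies the last assertion at horizon $H$.

We prove density by induction. We have $\mathcal K_1=\mathcal K$, because $1$ and the coordinates of $f$ are independent. Suppose $\mathcal K_H$ is dense. Let $\mathcal G$ be the set of $(\Psi_1,\dots,\Psi_H)$ for which $1$ and the coordinates of $f,\Psi_1\circ G,\dots,\Psi_H\circ G$ are independent at every $x$. This set is open. It is dense by Lemma B.3, applied to one coordinate at a time. Its preimage is $\mathcal K_{H+1}$, which is therefore dense. ∎

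### B.3 Proof of Theorem 3.5

Put $\nu=k-d$. For $r\in\{1,2\}$ and $0<\eta\le1$, define
$$J_{r,\eta}(x)=\max_{x'\in\mathcal X}\Big(|x-x'|^r-\frac{|\Phi(x)-\Phi(x')|^2}{\eta}\Big)\ge0 .$$

**Lemma B.4.** Let $\nu\ge1$ and $\mu=\min(\nu,2)$. For an open dense set of $\Phi\in C^2(\mathcal X,\mathbb R^k)$, there is $C$ such that, for all $\eta\in(0,1]$,
$$\int_{\mathcal X}J_{1,\eta}\le C\eta^{\mu/2},\qquad\int_{\mathcal X}J_{2,\eta}\le C\eta^{\nu/2}.$$
If $k>2d$, then in addition $|x-x'|\le C|\Phi(x)-\Phi(x')|$ for all $x,x'$.

*Proof.* Extend $\Phi$ to $\mathbb R^d$. On the $2d$-dimensional manifold $\mathbb R^d\times\mathbb R\times S^{d-1}$, define the $C^1$ map
$$\Lambda(x,h,\omega)=\int_0^1D\Phi(x+uh\omega)\,\omega\,du .$$
For $h\ne0$ it equals $(\Phi(x+h\omega)-\Phi(x))/h$. Let $W$ be the compact set where $h\ge0$ and $x,x+h\omega\in\mathcal X$. Call $\Phi$ *regular* if $D\Lambda$ is onto at every zero of $\Lambda$ in $W$, and $D_{(x,\omega)}\Lambda$ is onto at every such zero with $h=0$.

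By convexity, $\Lambda$ and $D\Lambda$ on $W$ depend continuously on $\Phi\in C^2(\mathcal X,\mathbb R^k)$. So regularity is open.

For density we use parametric transversality [21, Chapter 2]: if $0$ is a regular value of a smooth map $\mathcal M\times\mathbb R^N\to\mathbb R^k$, then it is a regular value of the restriction to $\mathcal M\times\{a\}$ for almost every $a$. Approximate $\Phi$ by a polynomial. Adding a linear map $Ax$ adds $A\omega$ to $\Lambda$, and $A\mapsto A\omega$ is onto. Applying transversality to $\Lambda$ and to its restriction to $h=0$ shows that almost every $A$ gives a regular map.

Let $\Phi$ be regular. If $k>2d$, then $\Lambda$ has no zero in $W$, and compactness gives the last claim. In general, let $E(l,\lambda)$ be the set of $x$ for which some $x'\in\mathcal X$ satisfies
$$0<|x-x'|\le l,\qquad|\Phi(x)-\Phi(x')|\le\lambda|x-x'| .$$
We claim that
$$\operatorname{vol}E(l,\lambda)\le C\lambda^\nu(l+\lambda).\tag{5}$$

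Only small $\lambda$ needs proof. Near a zero with $h>0$, the map $\Lambda$ gives the first $k$ coordinates of a bi-Lipschitz chart on which $h$ is bounded away from zero. Near a zero with $h=0$, the pair $(\Lambda,h)$ gives the first $k+1$ coordinates of a bi-Lipschitz chart. Finitely many of these charts cover $W\cap\{|\Lambda|\le\lambda\}$ for all small $\lambda$.

Consider the set $\{|\Lambda|\le\lambda,\ 0\le h\le l\}$. In a chart of the first kind, it is empty unless $l\ge c$, and it is covered by $C\lambda^{k-2d}$ balls of radius $\lambda$. In a chart of the second kind, it is covered by $C(1+l/\lambda)\lambda^{k+1-2d}$ such balls. In both cases $C(l+\lambda)\lambda^{k-2d}$ balls suffice. Each ball projects to a set of volume at most $C\lambda^d$ in $x$, which proves (5).

Let $l$ range over $2^{-n}\operatorname{diam}\mathcal X$, $n\ge0$. If $J_{r,\eta}(x)>0$, a maximizer has $l/2<|x-x'|\le l$ for one such $l$. It also has $|\Phi(x)-\Phi(x')|^2<\eta|x-x'|^r$. Hence
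$$\int J_{r,\eta}\le\sum_l l^r\operatorname{vol}E\big(l,\sqrt{2\eta\,l^{r-2}}\big).$$
For $r=2$, (5) bounds this by $C\eta^{\nu/2}$. For $r=1$, the scales $l\le2\eta$ contribute at most $C\eta$. At the other scales $\lambda<1$, so $\lambda^\nu\le\lambda^\mu$, and they contribute at most
$$C\sum_{l>2\eta}\Big(\eta^{\mu/2}l^{2-\mu/2}+\eta^{(\mu+1)/2}l^{(1-\mu)/2}\Big).$$
The first terms sum to $O(\eta^{\mu/2})$. The second terms sum to $O(\eta\log(2/\eta))$ if $\mu=1$, and to $O(\eta)$ if $\mu=2$. Both are $O(\eta^{\mu/2})$. ∎

Since $\kappa$ lies between two positive constants, Assumption 3.4 has the following consequence. Given $\mathcal F_{t-n_0}$, and hence also unconditionally, $x_t$ has a density that is at most $C$ on $\mathcal X$ and at least $c$ on $U$. The proof of the theorem has five steps.

**Step 1: upper bounds.** Let $k>d$. By Theorem 3.3, Lemma B.4 applies to $\Phi^\kappa$ for an open dense set of $\kappa$. Let $\xi(v)$ be a Borel choice of a minimizer of $|\Phi(\cdot)-v|$ on $\mathcal X$. Then $|\Phi(\xi(v))-\Phi(x)|\le2|v-\Phi(x)|$ for every $x$, so
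$$|\xi(v)-x|^r\le J_{r,\eta}(x)+4|v-\Phi(x)|^2/\eta .\tag{6}$$
Put $Q^\circ(v)=q^*(\xi(v),v_{i,j})$. By Lemma B.1,
$$|Q^\circ(v)-q_t^*|\le C\big(|\xi(v)-x_t|+|v-\hat y_t|\big).\tag{7}$$

Take $v=\hat y_t$, which is a function of $z_t$. The density bound gives
$$\Gamma_1(\varepsilon)\le C(\eta^{\mu/2}+\varepsilon/\eta),\qquad\Gamma_2(\varepsilon)\le C(\eta^{\nu/2}+\varepsilon/\eta).$$
Choose $\eta=\varepsilon^{2/(\mu+2)}$ and $\eta=\varepsilon^{2/(\nu+2)}$, respectively. If $k>2d$, we have directly $|\xi(\hat y_t)-x_t|\le C|e_t|$, so $\Gamma_2(\varepsilon)\le C\varepsilon$. This proves all the upper bounds.

**Step 2: merging states.** For the rest of this proof take $i=j=1$. Let $b(x)$ and $y^{(1)}$ be the first coordinates of $\Phi(x)$ and $y$, and put
$$I_x(y)=\mathbb I\big(|y^{(1)}-b(x)|\le q^*(x,b(x))\big).$$
Let $A\subset U$ be Borel, and let $\pi:A\to U\setminus A$ be bi-Lipschitz onto its image. Suppose that for all $x\in A$,
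$$|\Phi(\pi x)-\Phi(x)|\le\delta,\qquad\Big|\int I_x(y)\kappa(\pi x,y)\,dy-\tau\Big|\ge\Delta .\tag{8}$$

Define a model by $z_t=\hat y_t=\Phi(\pi^{-1}x_t)$ if $x_t\in\pi A$, and $z_t=\hat y_t=\Phi(x_t)$ otherwise. Its excess error is at most $C\delta^2\operatorname{vol}A$.

The states $x$ and $\pi x$ give the same features, but their true quantiles differ by at least $\Delta/L$. Any quantile model errs by at least $\Delta/(2L)$ at one of them. Integrating over $A$ and $\pi A$ gives
$$\Gamma_r(C\delta^2\operatorname{vol}A)\ge c\,\Delta^r\operatorname{vol}A .\tag{9}$$
The constants depend on $\pi$ only through its bi-Lipschitz constant.

The same argument applies conditionally on $\mathcal F_{t-n_0}$, and so to $Q(\cdot)+a_{t-n_0}$ clipped to $[0,1]$. Clipping does not change coverage, and $|a_t-a_{t-n_0}|\le n_0\gamma$. Hence the correction (1) lowers the resulting bounds on MACE by at most $Ln_0\gamma$.

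**Step 3: changing coverage without changing forecasts.** Let $\kappa\in\mathcal K_H$ and $\bar x\in U$. The indicator $I_{\bar x}$ takes both values on sets of positive measure, so it is not almost everywhere equal to a continuous function. Thus $1$, the coordinates of $V_\Phi(\bar x,\cdot)$, and $I_{\bar x}$ are independent in $L^2(\mathcal Y)$. Since polynomials are dense, there is a polynomial $u$ with
$$\int u=0,\qquad\int u\,V_\Phi(\bar x,\cdot)=0,\qquad\int u\,I_{\bar x}=1 .$$

For small $\chi\in C^2(\mathcal X)$, put $\kappa^\chi=\mathcal T(\kappa+\chi(x)u(y),\Phi)$. By Lemma B.2, this law has the same forecast map as $\kappa$, and it tends to $\kappa$ as $\chi\to0$. In (4),
$$\bar V(x)-\Phi(x)=\chi(x)\int u\,V_\Phi(x,\cdot)=O(|\chi(x)|\,|x-\bar x|).$$
Therefore, uniformly in $y$,
$$\kappa^\chi(x,y)=\kappa(x,y)+\chi(x)u(y)+O(|\chi(x)|\,|x-\bar x|).\tag{10}$$

**Step 4: lower bounds on an open dense set.** Fix $\bar x\in U$, and let
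$$N(x)=\int I_x(y)\,\nabla_x\kappa(x,y)\,dy .$$
This vector is continuous in $(\kappa,x)$. Require that $N(\bar x)\ne0$. If $k<d$, require also that $N(\bar x)$ and the $k$ rows of $D\Phi(\bar x)$ are independent.

These conditions are open. For density, start from $\kappa\in\mathcal K_H$ with $D\Phi(\bar x)$ of full rank. Such laws are dense by Theorem 3.3. Take $\chi(x)=\langle w,x-\bar x\rangle$ in (10). This leaves $\Phi$ and $\kappa(\bar x,\cdot)$ unchanged, and adds the arbitrary small vector $w$ to $N(\bar x)$.

Now suppose the conditions hold. Choose a unit vector $\omega$ with $\langle N(\bar x),\omega\rangle>0$, and put $\pi x=x+\delta\omega$. On a fixed small cube around $\bar x$, for all small $\delta$,
$$\int I_x(y)\kappa(\pi x,y)\,dy-\tau=\delta\langle N(x),\omega\rangle+O(\delta^2)\ge c\delta .$$
Cut the cube into half-open slabs of width $\delta$ orthogonal to $\omega$, and let $A$ be the union of every second slab. Then $\operatorname{vol}A\ge c$ and $|\Phi(\pi x)-\Phi(x)|\le C\delta$. By (9), $\Gamma_r(C\delta^2)\ge c\delta^r$. Since $\Gamma_r$ is nondecreasing, $\Gamma_r(\varepsilon)\ge c\varepsilon^{r/2}$ on $(0,1]$.

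If $k<d$, we can choose $\omega\in\ker D\Phi(\bar x)$. Take a chart at $\bar x$ whose first $k$ coordinates are $\Phi$ and whose last coordinate vector at $\bar x$ is $\omega$. Repeat the construction in this chart with one fixed small $\delta$. Now $\Phi(\pi x)=\Phi(x)$, so (9) gives $\Gamma_r(0)>0$.

Let $\mathcal K^\circ$ be the open dense set of this step, intersected with that of Step 1 when $k>d$.

**Step 5: stable self-intersections.** If $k>2d$, take $\mathcal K'=\mathcal K^\circ$. Otherwise define linear maps $A_1,A_2:\mathbb R^d\to\mathbb R^k$ as follows. If $k\le d$, both are the projection on the first $k$ coordinates. If $d<k\le2d$, let
$$A_1w=(w,0),\qquad A_2w=(w,w_1,\dots,w_\nu).$$

Take $\kappa_0\in\mathcal K_H$ and $\bar x\in U$, and put $\bar v=\Phi^{\kappa_0}(\bar x)$. Choose distinct points $x^1,x^2$ near $\bar x$. Choose smooth cutoffs $\chi_a$ with values in $[0,1]$ and disjoint small supports, equal to $1$ near $x^a$. Set
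$$\Psi(x)=\Phi^{\kappa_0}(x)+\sum_{a=1}^2\chi_a(x)\big(\bar v+A_a(x-x^a)-\Phi^{\kappa_0}(x)\big).$$
When the supports are close to $\bar x$, this map is uniformly close to $\Phi^{\kappa_0}$. By Lemma B.2, it is the forecast map of some $\kappa_1\in\mathcal K_H$.

We may assume that
$$\int I_{x^1}(y)\,\kappa_1(x^2,y)\,dy\ne\tau .\tag{11}$$
Indeed, if equality holds, then $I_{x^1}=I_{x^2}$ because $b(x^1)=b(x^2)$. Apply Step 3 at $x^2$, with $\chi$ a small nonzero multiple of $\chi_2$. By (10), this changes the integral and leaves $\Psi$ and $\kappa_1(x^1,\cdot)$ fixed.

Let $\kappa$ be $C^2$-close to $\kappa_1$. Near $x^a$, define $\Theta_a(x)\in\mathbb R^d$ by taking its first $\min(k,d)$ coordinates from $\Phi^\kappa(x)-\bar v$ and the remaining ones from $x-x^a$. This map is $C^1$-close to $x-x^a$. It therefore has an inverse $\iota_a$ on a fixed small cube $S$ centered at $0$, and $\iota_a$ is $C^1$-close to $w\mapsto x^a+w$.

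Put $\pi=\iota_2\circ\iota_1^{-1}$. Shrink $S$ and then the neighborhood of $\kappa_1$. The sets $\iota_1S$ and $\iota_2S$ are then disjoint subsets of $U$. By (11) and continuity, the second condition in (8) holds on $\iota_1S$ with a fixed $\Delta>0$. Let
$$g(w)=\Phi^\kappa(\iota_2w)-\Phi^\kappa(\iota_1w).$$

*Case $k\le d$.* Here $g=0$. So (9), with $A=\iota_1S$ and $\delta=0$, gives $\Gamma_r(0)>0$.

*Case $d<k\le2d$.* The first $d$ coordinates of $g$ vanish. The map
$$w\mapsto(g_{d+1}(w),\dots,g_k(w),w_{\nu+1},\dots,w_d)$$
is $C^1$-close to the identity on $S$. So for small $\delta$, the set $A=\iota_1\{|g|\le\delta\}$ has volume between $c\delta^\nu$ and $C\delta^\nu$. By (9), $\Gamma_r(C\delta^{\nu+2})\ge c\delta^\nu$, that is,
$$\Gamma_r(\varepsilon)\ge c\,\varepsilon^{\nu/(\nu+2)} .$$
This matches $\theta_2$, and it matches $\theta_1$ when $\nu=1$. The remaining entries of the table are matched by Step 4.

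Take $\mathcal K'$ to be the intersection of this neighborhood of $\kappa_1$ with $\mathcal K^\circ$. ∎

### B.4 Proof of Theorem 3.6

Let $\rho_t=\rho(R_t)$. Let $P_t$ be the parent of $R_t$, with $P_t=R_t$ at the root.

**Step 1: the tree competes with any fixed cell values.** We show that for any deterministic numbers $u_R\in[0,1]$,
$$\mathbb E\sum_t|\hat q_t-q_t^*|\le C_0\,\mathbb E\sum_t\big(|u_{R_t}-q_t^*|+|u_{P_t}-q_t^*|+\rho_t\big),\tag{12}$$
where $C_0$ depends only on $j,c_0,L$.

Fix a cell $P$, and write $n=n_P$ and $\rho=\rho(P)$. Let $S_P$ consist of the first $n$ times stored in $P$ up to time $T$, or all of them if there are fewer. Define
$$M(q)=\sum_{t\le T}\mathbb I(t\in S_P)\big(\mathbb I(s_t\le q)-F_t(q)\big).$$
The event $\{t\in S_P\}$ belongs to $\mathcal F_t$. So the $t$-th summand is $\mathcal F_{t+j}$-measurable and has mean zero given $\mathcal F_t$. Summands at least $j$ apart are uncorrelated, and hence $\mathbb EM(q)^2\le j\,\mathbb E|S_P|$.

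On the event $|S_P|=n$, let $\tilde q_P$ be the order statistic that $P$ supplies to its children, and let $\beta=\frac1n\sum_{t\in S_P}|u_P-q_t^*|$. For $0<\lambda\le1$, Lemma B.1 gives
$$F_t(u_P+\lambda)\ge\tau+c_0\lambda-L|u_P-q_t^*| .$$
If $\tilde q_P>u_P+\lambda$, fewer than $\tau n$ of the errors are at most $u_P+\lambda$. Thus $M(u_P+\lambda)\le-n(c_0\lambda-L\beta)$. Similarly, $\tilde q_P<u_P-\lambda$ implies $M(u_P-\lambda)\ge n(c_0\lambda-L\beta)$. It follows that
$$|\tilde q_P-u_P|\le\frac{2L\beta}{c_0}+\rho+\int_\rho^1\mathbb I\Big(\max_\pm|M(u_P\pm\lambda)|\ge\frac{c_0n\lambda}2\Big)d\lambda .$$

By Chebyshev's inequality, the integral has expectation at most $8j\,\mathbb E|S_P|/(c_0^2n^2\rho)$. Multiplying by $n=\rho^{-2}$ gives
$$\mathbb E\big[n\,|\tilde q_P-u_P|\,\mathbb I(|S_P|=n)\big]\le\mathbb E\sum_{t\in S_P}\Big(\frac{2L}{c_0}|u_P-q_t^*|+\Big(1+\frac{8j}{c_0^2}\Big)\rho\Big).$$

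The value $\tilde q_P$ is used at most $2(4n+j)\le10jn$ times, and only if $|S_P|=n$. The sets $S_P$ are disjoint, and $R_t=P$ for $t\in S_P$. Each time stored in the root contributes at most $1=\rho_t$. Summing over $P$ and using the triangle inequality proves (12).

**Step 2: the cells shrink at the rate set by $d$.** Put $\rho_*=T^{-1/(d+2)}$. Times with $\rho_t\le\max(|e_t|,\rho_*)$ contribute at most $\sum_t|e_t|^2+T\rho_*^2$ to $\sum_t\rho_t^2$.

Every other time lies in a cell of some dyadic size $\rho>\rho_*$ that is within distance $\rho$ of $\Phi(\mathcal X)$. Such cells have all sides equal to $\rho$ or $\rho/2$, and $\Phi$ is Lipschitz. So there are at most $C\rho^{-d}$ of them. Each stores at most $(1+j)\rho^{-2}$ times, so all sizes together contribute at most $C\rho_*^{-d}=CT\rho_*^2$. Therefore
$$\frac1T\sum_t\mathbb E\rho_t^2\le C\bar{\mathcal E},\qquad\text{where }\ \bar{\mathcal E}=\mathcal E+T^{-2/(d+2)} .$$

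Let $v_R$ be the center of $R$, and take $u_R=Q^\circ(v_R)$. For $R\in\{R_t,P_t\}$ we have $|v_R-\hat y_t|\le\sqrt k\,\rho_t$. By (6) and (7),
$$|u_R-q_t^*|\le C\big(J_{1,\eta}(x_t)+(|e_t|^2+\rho_t^2)/\eta+\rho_t\big).$$
Lemma B.4 and the density bound give $\mathbb EJ_{1,\eta}(x_t)\le C\eta^{\mu/2}$. If $k>2d$, the last claim of that lemma gives $J_{1,\eta}\le C\eta$ pointwise, so Assumption 3.4 is not needed.

If $\bar{\mathcal E}\le1$, choose $\eta=\bar{\mathcal E}^{2/(\mu+2)}$. Then (12) and the Cauchy–Schwarz inequality give
$$\frac1T\sum_t\mathbb E|\hat q_t-q_t^*|\le C\bar{\mathcal E}^{\theta_1}.\tag{13}$$
If $\bar{\mathcal E}>1$, this bound is trivial.

**Step 3: the cost of the online correction.** Let $\delta=\sqrt{j\gamma}$. Define $\psi\ge0$ by $\psi(0)=0$ and $\psi'(a)=\max(-1,\min(1,a/\delta))$. Put $g_t=\mathbb I(s_t>q_t)-\alpha$. Since $\psi'$ is $\delta^{-1}$-Lipschitz and $|a_{t+j-1}-a_t|\le(j-1)\gamma$,
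$$\psi(a_{t+j})\le\psi(a_{t+j-1})+\gamma g_t\psi'(a_t)+j\gamma^2/\delta .$$
Sum over $t\le T$, and use $a_j=0$ and $\mathbb E[g_t\mid\mathcal F_t]=\tau-F_t(q_t)$. This gives
$$\mathbb E\sum_t\psi'(a_t)\big(F_t(q_t)-\tau\big)\le Tj\gamma/\delta .$$

The difference $w_t=F_t(q_t)-F_t(\hat q_t)$ satisfies $a_tw_t\ge0$ and $|w_t|\le L|a_t|$. Hence $|w_t|\le\psi'(a_t)w_t+L\delta$, and
$$|F_t(q_t)-\tau|\le\psi'(a_t)\big(F_t(q_t)-\tau\big)+2|F_t(\hat q_t)-\tau|+L\delta .$$
Averaging yields
$$\mathbb E\,\mathrm{MACE}\le\frac{2L}T\sum_t\mathbb E|\hat q_t-q_t^*|+(1+L)\sqrt{j\gamma}.\tag{14}$$

With (13), this bounds MACE. Finally, $|q_t-q_t^*|\le2+j$ by Appendix B.1. So (3) gives $|q_t-q_t^*|\le C|F_t(q_t)-\tau|$, which bounds the width error. ∎

### B.5 Proof of Theorem 3.7

Fix a metric for the compact space $\mathcal Y^{\mathbb N}$. Let $\mathcal O_n$ be the set of $\kappa\in\mathcal K_\infty$ whose forecast map, for some horizon, separates all pairs of pasts at distance at least $1/n$. These pairs form a compact set, and forecast maps depend continuously on $\kappa$ in the uniform norm. So $\mathcal O_n$ is open.

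For density, use the Stone–Weierstrass theorem to approximate $\kappa$ by a positive polynomial in $y$ and the last $\ell$ observations, and normalize it. Take $\ell$ so large that pasts agreeing on their last $\ell$ observations are at distance less than $1/n$. Apply Theorem 3.3 and Lemma B.4 to this sliding window, with $pH>2m\ell$. An arbitrarily small perturbation makes the forecast map injective on windows, and so belongs to $\mathcal O_n$.

The space $\mathcal K_\infty$ is an open subset of a complete metric space. By Baire's theorem, $\bigcap_n\mathcal O_n$ is a dense $G_\delta$. On this set the infinite forecast path is injective.

Fix such a $\kappa$ and $\delta'>0$. Lemma B.1 holds with continuity in $x$ in place of the Lipschitz property. Choose $n$ so that $|q^*(x,b)-q^*(x',b)|\le\delta'$ whenever $x,x'$ are at distance less than $1/n$. For all large $H$, compactness bounds $|\Phi(x)-\Phi(x')|$ away from zero on the remaining pairs. Hence, for all $x,x',b$,
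$$|q^*(x,b)-q^*(x',b)|\le\delta'+C|\Phi(x)-\Phi(x')| .$$

With $u_R=Q^\circ(v_R)$ as before, this gives $|u_R-q_t^*|\le\delta'+C(|e_t|+\rho_t)$ for $R\in\{R_t,P_t\}$. There are at most $C\rho^{-k}$ cells of size $\rho$ in total. The count in Appendix B.4, Step 2, therefore gives $\frac1T\sum_t\rho_t^2\le CT^{-2/(k+2)}$.

The proofs of (12) and (14) use only the properties of $F_t$ as a function of $q$, so they still apply. They yield
$$\mathbb E\,\mathrm{MACE}\le4LC_0\delta'+C\big(\mathcal E^{1/2}+T^{-1/(k+2)}+\gamma^{1/2}\big).$$
Since $L$ and $C_0$ do not depend on $H$, we may take $\delta'=\delta/(4LC_0)$. ∎
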